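# Finite Length and $o(1/k)$ Last-Iterate Rates for the LiGME Splitting Algorithm with Non-quadratic Data Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yata, Kume and Yamada proved that their inner-loop free algorithm converges to a global minimizer of the constrained LiGME model with a smooth convex data fidelity. We strengthen this conclusion for the same algorithm and step sizes. The trajectory has finite length, and the last iterate has residual $o(1/k)$, in each of three cases: the data are subanalytic; the seed is piecewise linear-quadratic and the constraint is polyhedral; or the smooth part is strongly convex. The general theory gives $o(1/\sqrt k)$. The first case follows from a finite length theorem for all subanalytic averaged operators, which also doubles the known convergence exponent under a Hölder error bound. Our exponents are optimal, and some structural assumption is necessary.

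## 1 Introduction

A standard way to recover a signal $x^\star$ from $y=Ax^\star+\varepsilon$ is to minimize a data fidelity plus a regularizer. The linearly involved generalized Moreau enhanced (LiGME) regularizer [2], which extends [3], is nonconvex but can be tuned to keep the whole cost convex. Yata, Kume and Yamada [1] combined it with non-quadratic fidelities.

**Problem 1** ([1, Problem 2]). Let $A:\mathcal X\to\mathcal Y$, $\mathfrak L:\mathcal X\to\mathcal Z$, $B:\mathcal Z\to\widetilde{\mathcal Z}$ and $\mathfrak C:\mathcal X\to\mathfrak Z$ be linear maps between Euclidean spaces. Let $f:\mathcal Y\to\mathbb R$ be convex, let the seed $\Psi\in\Gamma_0(\mathcal Z)$ be coercive, and let $\mu>0$. Let $\Delta\subset\mathfrak Z$ be closed and convex, with $\operatorname{dom}(\Psi\circ\mathfrak L)\cap\mathfrak C^{-1}(\Delta)\ne\emptyset$. Consider
$$\operatorname*{minimize}_{\mathfrak Cx\in\Delta}\ J(x):=f(Ax)+\mu\Psi_B(\mathfrak Lx),\qquad \Psi_B:=\Psi-\min_v\Big[\Psi(v)+\tfrac12\|B(\cdot-v)\|^2\Big].$$

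Under an overall convexity condition, [1, Theorem 2] constructs an averaged operator $T$ whose iterates $h_k=T^kh_0$ converge and yield a global minimizer. It gives no rate. We ask two questions.

- **(Q1)** Is the length $\sum_k\|h_{k+1}-h_k\|$ finite?
- **(Q2)** Is the last iterate faster than the general theory of averaged operators predicts?

**Remark 1** (Related works on research questions).

(a) The algorithm is of Condat–Vũ type [4, 5]. The general last-iterate bound for such methods is $o(1/\sqrt k)$ [6, 7]. The examples of order $1/\sqrt k$ in [6] and [8] use infinite dimension and horizon-dependent instances, respectively. The rate $o(1/k)$ is available if momentum is added to the iteration [9].

(b) Linear convergence is known when all terms, including the smooth one, are piecewise linear-quadratic [10], and under partial smoothness with nondegeneracy [11]. Under a Hölder error bound of order $q>1$, Borwein, Li and Tam [12] obtain convergence of the iterates at the rate $k^{-1/(2(q-1))}$. Combined with the standard residual estimate, this gives finite length only for $q<2$.

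(c) Finite length is classical for descent methods, through the Kurdyka–Łojasiewicz inequality [13, 14] or through self-contractedness [15, 16]. Primal-dual iterates can rotate, so neither argument applies directly. We borrow the mean width argument of [15, 16] in Lemma D.1.

Our main result, Theorem 2, answers both questions positively for three classes of data, without any nondegeneracy condition.

Section 2 collects the background, and Section 3 states the results. Section 4 shows their sharpness, and Section 5 gives applications. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\Gamma_0$ for the proper lower semicontinuous convex functions. The symbols $g^*$, $\partial g$, $\operatorname{Prox}_g$, $\iota_\Delta$ and $P_\Delta$ denote conjugate, subdifferential, proximity operator, indicator and projection [17]. Positive constants $C,c$ may change from line to line. They may depend on the instance and the initial point, but not on iteration indices.

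### 2.2 Selected elements in fixed point theory, convex analysis and tame geometry

**(Averaged operator)** An operator $T$ on a Euclidean space is *averaged* if, for some $\kappa>0$ and all $h,h'$,
$$\|h-h'\|^2-\|Th-Th'\|^2\ge\kappa\|(h-Th)-(h'-Th')\|^2.\tag{2.1}$$
If $\operatorname{Fix}T\neq\emptyset$, then $h_k=T^kh_0$ converges to some $\bar h\in\operatorname{Fix}T$. Put
$$r_k:=\|h_k-h_{k-1}\|,\qquad d_k:=\operatorname{dist}(h_k,\operatorname{Fix}T).$$
Both $r_k$ and $\|h_k-\bar h\|$ are nonincreasing. All iterates after $h_k$ stay within $d_k$ of the fixed point nearest to $h_k$, so
$$\operatorname{diam}\{h_j:j\ge k\}\le2d_k,\qquad\|h_k-\bar h\|\le2d_k.\tag{2.2}$$
The orbit has an *error bound of order $q$* if
$$d_k^{\,q}\le Cr_{k+1}\quad\text{for all large }k.\tag{2.3}$$

**(PLQ function)** A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

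**Fact 1** ([18, Theorem 11.14, Proposition 12.30]). If $g\in\Gamma_0$ is PLQ, then so is $g^*$, and the graph of $\partial g$ is a finite union of convex polyhedra.

**(Definability)** *Definable* means definable in one fixed polynomially bounded o-minimal structure on the real field [19]. The main example is the structure of globally subanalytic sets. It contains all semialgebraic sets and all bounded subanalytic sets.

**Fact 2** ([19, Section 4]).

(a) A definable family of nonempty sets has a definable selection.

(b) A definable $g:(0,1)\to\mathbb R$ is $C^1$ near $0$. Either it vanishes near $0$, or there are $b\ne0$ and $\alpha\in\mathbb R$ with $g(t)\sim bt^\alpha$ and $tg'(t)/g(t)\to\alpha$ as $t\downarrow0$. We call $\alpha$ the exponent of $g$.

(c) If $g_1,g_2$ are continuous and definable on a compact set and $g_2^{-1}(0)\subset g_1^{-1}(0)$, then $|g_1|^q\le C|g_2|$ for some $q>1$.

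### 2.3 The proximal splitting algorithm

Put $\mathfrak d:=f\circ A-\frac\mu2\|B\mathfrak L\cdot\|^2$.

**Assumption 1** (The hypotheses of [1, Theorem 2]). The gradient $\nabla f$ is Lipschitz, $\mathfrak d$ is convex, and Problem 1 has a minimizer. The subdifferential sum rule holds for $J+\iota_\Delta\circ\mathfrak C$, and the chain rule holds for $\Psi\circ\mathfrak L$ and $\iota_\Delta\circ\mathfrak C$. With $\beta$ the maximum of $\mu\|B\|^2$ and a positive Lipschitz constant of $\nabla\mathfrak d$,
$$\tau>\frac\beta2,\qquad\sigma>\mu\|\mathfrak L^*\mathfrak L+\mathfrak C^*\mathfrak C\|+\frac{2\mu^2\|B^*B\mathfrak L\|^2+\beta\tau}{2\tau-\beta}.\tag{2.4}$$

**Algorithm 1** ([1]). For $h_k=(x_k,v_k,w_k,z_k)$, define $h_{k+1}=Th_k$ by
$$\begin{aligned}
x_{k+1}&=x_k-\tfrac1\sigma\big(\nabla\mathfrak d(x_k)+\mu\mathfrak L^*B^*Bv_k+\mu\mathfrak L^*w_k+\mu\mathfrak C^*z_k\big),\\
v_{k+1}&=\operatorname{Prox}_{\frac\mu\tau\Psi}\big(v_k+\tfrac\mu\tau B^*B(\mathfrak L(2x_{k+1}-x_k)-v_k)\big),\\
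w_{k+1}&=\operatorname{Prox}_{\Psi^*}\big(w_k+\mathfrak L(2x_{k+1}-x_k)\big),\\
z_{k+1}&=(\operatorname{Id}-P_\Delta)\big(z_k+\mathfrak C(2x_{k+1}-x_k)\big).
\end{aligned}$$

We write $h=(x,u)$ with $u=(v,w,z)$, and set
$$Mx:=\mu(B^*B\mathfrak Lx,\mathfrak Lx,\mathfrak Cx),\quad\varphi(u):=\tfrac\mu2\|Bv\|^2,\quad\psi(u):=\mu\big(\Psi(v)+\Psi^*(w)+\iota_\Delta^*(z)\big),$$
$$F(h):=(\nabla\mathfrak d(x),\nabla\varphi(u)),\quad D:=\operatorname{diag}(\tau\operatorname{Id},\mu\operatorname{Id},\mu\operatorname{Id}),\quad\mathfrak P:=\begin{bmatrix}\sigma\operatorname{Id}&-M^*\\-M&D\end{bmatrix}.$$

**Fact 3** ([1, Proposition 2, Lemma 1, Theorem 2]). Under Assumption 1 the following hold.

(a) $J+\iota_\Delta\circ\mathfrak C=\mathfrak d+(\varphi+\psi)^*\circ M$.

(b) $\|Fh-Fh'\|^2\le\beta\langle Fh-Fh',h-h'\rangle$ for all $h,h'$.

(c) $\mathfrak P$ is positive definite, and $T$ is averaged for $\|h\|_{\mathfrak P}:=\langle\mathfrak Ph,h\rangle^{1/2}$. Every orbit converges to a fixed point $\bar h=(\bar x,\bar u)$, and $\bar x$ solves Problem 1.

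For Algorithm 1, we measure $r_k$ and $d_k$ in $\|\cdot\|_{\mathfrak P}$.

## 3 Finite length and last-iterate rates

### 3.1 Definable averaged operators

The obstacle to finite length is slow rotation with little dissipation. The next lemma rules this out for definable monotone maps.

**Lemma 1** (Three-point inequality). Let $a$ be a definable map from the closed unit ball of $\mathbb R^n$ to $\mathbb R^n$ such that $\mathsf m(g,g'):=\langle a(g)-a(g'),g-g'\rangle\ge0$ for all $g,g'$. There are $C>0$ and $\gamma\in(0,1]$ with the following property. If $r,R>0$, $Z\in(0,1]$ and $g_0,g_1,g_2$ satisfy
$$\|a(g_i)\|\le r,\qquad\|g_i-g_j\|\le R,\qquad\|g_i\|\le Z\quad\text{for all }i,j,\tag{3.1}$$
then
$$|\langle a(g_1)-a(g_0),g_2-g_0\rangle|\le C\,rR\,\Big(\frac rR+\frac Z{rR^2}\sum_{i<j}\mathsf m(g_i,g_j)\Big)^{\gamma}.\tag{3.2}$$

*Proof.* See Appendix A.

**Theorem 1** (Definable averaged operators have orbits of finite length). Let $T$ be any averaged operator on a Euclidean space that has a fixed point and is definable on every ball. Then every orbit satisfies (2.3) for some $q>1$. For each such $q$ there is $\nu\ge0$ with
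$$r_k=O\big(k^{-\frac q{q-1}}\log^\nu k\big),\qquad\|h_k-\bar h\|=O\big(k^{-\frac1{q-1}}\log^\nu k\big).\tag{3.3}$$
In particular, $\sum_kr_k<\infty$.

*Proof.* See Appendix B.

### 3.2 Convergence theorem for Algorithm 1

**Assumption 2.** At least one of the following holds.

- **(S1)** The intersections of $\operatorname{epi}f$, $\operatorname{epi}\Psi$ and $\Delta$ with every ball are definable. This holds, for example, if the three sets are subanalytic.
- **(S2)** $\Psi$ is PLQ and $\Delta$ is polyhedral.
- **(S3)** $\mathfrak d$ is strongly convex on every ball.

Condition (S2) places no further restriction on $f$, and (S3) places none on $\Psi$ or $\Delta$. In these two cases, the following estimate takes the place of definability.

**Proposition 1.** Under Assumption 1, the following hold for all large $k$.

(a) Under (S2), $\sum_{j\ge k}\|u_j-u_{j-1}\|^2\le Cr_k^2$.

(b) Under (S3), $\sum_{j\ge k}\|x_j-x_{j-1}\|^2\le Cr_k^2$.

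*Proof.* See Appendix C.

**Theorem 2** (Main result). Under Assumptions 1 and 2, the following hold for every initial point of Algorithm 1.

(a) $\displaystyle\sum_k\|h_{k+1}-h_k\|<\infty$ and $\|h_{k+1}-h_k\|=o(1/k)$.

(b) Under (S1), $r_k=O(k^{-1-\epsilon})$ for some $\epsilon>0$. Under (S2) or (S3), $\sum_{j>k}r_j\le Cd_k$ for all large $k$.

(c) If (2.3) holds with $q>1$, then (3.3) holds. Under (S2) or (S3), one can take $\nu=0$.

(d) $\operatorname{dist}(\mathfrak Cx_k,\Delta)=O(r_k)$. If $\Psi$ is finite-valued, then also $|J(x_k)-J(\bar x)|=O(r_k)$. These errors are therefore summable and $o(1/k)$.

*Proof.* See Appendix D.

**Remark 2** (Scope). The rates are asymptotic statements about each fixed instance, so they are compatible with the lower bounds in Remark 1(a). We do not know whether the logarithm in (3.3) can be removed under (S1).

## 4 Sharpness of the convergence theorem

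**Proposition 2.** The following hold for instances that satisfy Assumption 1.

(a) Every positive, nonincreasing, summable sequence is the sequence $(r_k)$ of an instance satisfying (S2).

(b) For each rational $q>1$, some instance satisfies (S1), (S2) and (2.3), and has $\|h_k-\bar h\|\sim ck^{-1/(q-1)}$.

(c) Let $0<\epsilon_k\to0$. There is an unconstrained instance with $\mathcal X=\mathbb R$ and a finite-valued seed on $\mathbb R^2$ such that $\sum_{j>k}r_j^2>\epsilon_k$ for infinitely many $k$.

*Proof.* See Appendix E.

By (a), monotonicity and summability characterize the positive residual sequences that occur under (S2). By (b), the exponents in (3.3) are optimal.

Now take $\epsilon_k=1/\log(k+2)$ in (c). Then $r_k=O(k^{-\alpha})$ fails for every $\alpha>1/2$. Since $r_k$ is nonincreasing, the length is infinite. Hence Assumption 2 cannot be deleted.

## 5 Applications

### 5.1 Poisson denoising and simultaneous declipping and denoising

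The two models solved in [1, Section 5] use the $\ell_1$ seed, polyhedral constraints and piecewise analytic losses. They satisfy both (S1) and (S2). Theorem 2 applies to every matrix $B$ that keeps $\mathfrak d$ convex, including those on the boundary of this condition.

### 5.2 Non-polyhedral seeds and other splitting methods

Group norms, the nuclear norm, Euclidean balls and the positive semidefinite cone are semialgebraic. With a quadratic, Huber, logistic or extrapolated Poisson loss, they satisfy (S1). Thus Theorem 2 covers Moreau enhanced isotropic total variation and low-rank models under Assumption 1, without strict complementarity or uniqueness.

Theorem 1 also applies outside Problem 1. It gives finite length for the Douglas–Rachford and proximal point iterations with semialgebraic maximally monotone operators, whenever a fixed point exists.

## 6 Conclusion

For three broad classes of data, the algorithm of [1] has a trajectory of finite length and an $o(1/k)$ last-iterate residual. Under a Hölder error bound, its exponents match those of gradient descent on a power function. Without structure, the exponent $1/2$ cannot be improved, even in fixed low dimension.

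## Appendix A. Proof of Lemma 1

Write $a_i=a(g_i)$ and $\mathsf m_{ij}=\mathsf m(g_i,g_j)$, and set
$$X:=\langle a_1-a_0,g_2-g_0\rangle,\qquad Y:=\langle a_2-a_0,g_1-g_0\rangle.$$
Let $\Theta(t)$ be the supremum of $|X|/(rR)$ over all tuples that satisfy (3.1) and for which the parenthesis in (3.2) is at most $t$. The function $\Theta$ is definable, nondecreasing and at most $2$. By Fact 2(b), it suffices to prove $\Theta(t)\to0$ as $t\downarrow0$.

Suppose not. Fact 2(a) gives a definable curve $t\mapsto(g_0,g_1,g_2,r,R,Z)$ satisfying (3.1) and
$$|X|\ge crR,\qquad r\le tR,\qquad\mathsf m_{ij}\le t\,rR^2/Z.$$
Since $|X|\le4rZ$, we have $R\le CZ$. Hence $s:=\sqrt t\,R/Z\to0$. We compare the configurations at $t$ and at $t':=(1+s)t$. Quantities without an argument are evaluated at $t$.

**Step 1: increments.** Let $\lambda>0$ be definable with exponent $\alpha$, and let $\omega$ be a definable vector function with $\|\omega\|\le C\lambda$. Then
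$$\omega(t')-\omega(t)=\alpha s\,\omega(t)+o(s\lambda(t)).\tag{A.1}$$
Indeed, $e:=\omega/\lambda$ is bounded and definable. By Fact 2(b), it converges and $t\dot e(t)\to0$. Thus $t\dot\omega=\alpha\omega+o(\lambda)$. On $[t,t']$, both $\omega$ and $\lambda$ vary by $o(\lambda(t))$, so integration gives (A.1).

**Step 2: monotonicity.** Put $p_i=(g_i,a_i)$ and $e_i=p_i(t')-p_i(t)$. Define the symmetric bilinear form
$$b((g,a),(g',a')):=\langle a,g'\rangle+\langle a',g\rangle.$$
By (A.1), the two components of $e_i$ are $O(sZ)$ and $O(sr)$. Also $s^2rZ=trR^2/Z=\sqrt t\,srR$. Therefore
$$b(e_i,e_j),\quad\mathsf m_{ij}(t),\quad\mathsf m_{ij}(t')\quad\text{are all }o(srR).$$
Let $c_{ij}:=b(e_i,p_i-p_j)$. Monotonicity between $p_i(t')$ and $p_j(t)$ gives
$$0\le2\mathsf m_{ij}+2c_{ij}+b(e_i,e_i),$$
so $c_{ij}\ge-o(srR)$. On the other hand,
$$2\mathsf m_{ij}(t')=2\mathsf m_{ij}+2(c_{ij}+c_{ji})+b(e_i-e_j,e_i-e_j),$$
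so $c_{ij}+c_{ji}=o(srR)$. Hence every $c_{ij}$ is $o(srR)$, and
$$b(e_1-e_0,p_2-p_0)=c_{10}-c_{12}+c_{02}=o(srR).\tag{A.2}$$

**Step 3: comparison of exponents.** Let $\alpha_r$ and $\alpha_R$ be the exponents of $r$ and $R$. Apply (A.1) to $(\omega,\lambda)=(a_1-a_0,r)$ and $(g_1-g_0,R)$. The left side of (A.2) becomes $s(\alpha_rX+\alpha_RY)+o(srR)$. Thus
$$\alpha_rX+\alpha_RY=o(rR).$$
Moreover, $X+Y=\mathsf m_{01}+\mathsf m_{02}-\mathsf m_{12}=o(rR)$. Since $r\le tR$, we have $\alpha_r\ge\alpha_R+1$. It follows that $X=o(rR)$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

Translate so that $\bar h=0$. Put $a:=\operatorname{Id}-T$, $a_j:=a(h_j)$ and $\rho_j:=\|a_j\|=r_{j+1}$. We may assume that $\rho_j>0$ for all $j$.

On the closed unit ball, apply Fact 2(c) with $g_2=\|a(\cdot)\|$ and with $g_1$ the distance to the zeros of $a$ in that ball. This gives (2.3) for some $q>1$. Fix any $q>1$ for which (2.3) holds.

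**Step 1: averaged dissipation.** Let $k$ be a large power of two, and put
$$\rho:=\rho_k,\qquad Z:=\|h_k\|\le1,\qquad\lambda:=Z/(k\rho).$$
Let $\operatorname{Av}$ denote the average over $j=k,\dots,2k-1$. By (2.1) and the identity $2\mathsf m(h,h')=\|h-h'\|^2-\|Th-Th'\|^2+\|a(h)-a(h')\|^2$, we have $\mathsf m\ge0$ and
$$\mathsf m(h,h')+\|a(h)-a(h')\|^2\le C\big(\|h-h'\|^2-\|Th-Th'\|^2\big).$$
Along the orbit the right side telescopes. For $m\ge1$ and $0\le i,i'\le2m$, this gives
$$\operatorname{Av}\big[\mathsf m(h_{j+i},h_{j+i'})+\|a_{j+i}-a_{j+i'}\|^2\big]\le Cm^2\rho^2/k.\tag{B.1}$$

**Step 2: second differences.** Put
$$H_j:=h_{j+2m}-2h_{j+m}+h_j=\sum_{i=0}^{m-1}(a_{j+i}-a_{j+m+i}).$$
By (B.1) and Cauchy–Schwarz, $\operatorname{Av}\|H_j\|^2\le Cm^4\rho^2/k$. We also have
$$\|H_j\|^2=\sum_{i=0}^{m-1}\big\langle(a_{j+i}-a_j)-(a_{j+m+i}-a_j),\ (h_{j+2m}-h_j)-2(h_{j+m}-h_j)\big\rangle.$$
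Apply Lemma 1 to each of the $4m$ resulting inner products, with $g_0=h_j$, $r=\rho$ and $R=2m\rho$. By (B.1), the parenthesis in (3.2) has average at most $1/(2m)+C\lambda$. Jensen's inequality gives $\operatorname{Av}\|H_j\|^2\le Cm^2\rho^2(m^{-\gamma}+\lambda^\gamma)$. Combining the two bounds,
$$\frac{\operatorname{Av}\|H_j\|^2}{m^2\rho^2}\le C\min\{m^2/k,\ m^{-\gamma}\}+C\lambda^\gamma.\tag{B.2}$$

**Step 3: summation over scales.** Define
$$E(m):=\operatorname{Av}\|h_{j+m}-h_j\|^2/(m\rho)^2\in[0,1].$$
Shifting the averaging window by $m$ changes this average by at most $m/k$. The parallelogram identity
$$\|h_{j+2m}-h_j\|^2+\|H_j\|^2=2\|h_{j+m}-h_j\|^2+2\|h_{j+2m}-h_{j+m}\|^2$$
and (B.2) therefore give
$$E(m)-E(2m)\le\frac m{2k}+C\min\{m^2/k,\ m^{-\gamma}\}+C\lambda^\gamma.$$
Set $\eta:=2^{-q/(q-1)}$, and fix a power of two $L\ge2/\eta^2$. Sum the last inequality over $m=1,2,4,\dots,k/(2L)$.

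The first terms add up to at most $\eta^2/4$. The sum of the minima tends to $0$ as $k\to\infty$, by dominated convergence. At the two ends,
$$E(1)\ge(\rho_{2k}/\rho_k)^2,\qquad E(k/L)\le\min\{1,(2L\lambda)^2\}\le(2L\lambda)^\gamma.$$
For large $k$ we obtain
$$(\rho_{2k}/\rho_k)^2\le\eta^2/2+C\lambda^\gamma\log k.$$
Since $Z\le2d_k$, it follows that
$$\rho_{2k}\le\eta\rho_k\qquad\text{or}\qquad\rho_k\le Cd_k(\log k)^{1/\gamma}/k.\tag{B.3}$$

**Step 4: the rate.** In the second case of (B.3), the error bound (2.3) yields
$$\rho_{2k}\le\rho_k\le b_k:=C\big((\log k)^{1/\gamma}/k\big)^{q/(q-1)}.$$
Since $b_{2k}\ge\eta b_k$, both cases give
$$\rho_{2k}/b_{2k}\le\max\{\rho_k/b_k,\ 1/\eta\}.$$
Thus $\rho_k=O(b_k)$ along powers of two, and for all $k$ by monotonicity. The bound on $\|h_k-\bar h\|$ follows from (2.2) and (2.3). ∎

## Appendix C. Proof of Proposition 1

Put $\delta_k:=h_k-h_{k-1}=(\delta_k^x,\delta_k^u)$ and $p_k:=\mathfrak P\delta_k=(p_k^x,p_k^u)$. For $k\ge1$, Algorithm 1 gives
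$$p_k^x=-\nabla\mathfrak d(x_{k-1})-M^*u_k,\qquad s_k:=Mx_k-\nabla\varphi(u_{k-1})-p_k^u\in\partial\psi(u_k).\tag{C.1}$$
We first record the usual forward-backward estimate, keeping all its nonnegative terms.

**Lemma C.1.** (a) There is $\theta\in(0,2)$ with $\beta(\|x\|^2+\|v\|^2)\le\theta\|h\|_{\mathfrak P}^2$ for all $h$.

(b) For two orbits $(h_k)$ and $(h'_k)$, put
$$e=h_{k-1}-h'_{k-1},\quad\delta=\delta_k-\delta_k',\quad g=Fh_{k-1}-Fh'_{k-1},\quad\varsigma=\langle s_k-s_k',u_k-u_k'\rangle\ge0.$$
Then
$$\|e\|_{\mathfrak P}^2-\|e+\delta\|_{\mathfrak P}^2=\|\delta\|_{\mathfrak P}^2+2\langle g,e+\delta\rangle+2\varsigma\ge c\big(\|\delta\|_{\mathfrak P}^2+\langle g,e\rangle\big)+2\varsigma.\tag{C.2}$$

*Proof.* (a) By (2.4),
$$\sigma-\frac\beta2>\mu\|\mathfrak L^*\mathfrak L+\mathfrak C^*\mathfrak C\|+\frac{\mu^2\|B^*B\mathfrak L\|^2}{\tau-\beta/2}.$$
The Schur complement test shows that $\mathfrak P-\frac\beta2\operatorname{diag}(\operatorname{Id},\operatorname{Id},0,0)$ is positive definite, which gives (a).

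(b) By (C.1), $-\langle\mathfrak P\delta,e+\delta\rangle=\langle g,e+\delta\rangle+\varsigma$. This gives the equality. Only the $x$ and $v$ components of $g$ can be nonzero. Hence (a) and Fact 3(b) give $|\langle g,\delta\rangle|\le\sqrt{\theta\langle g,e\rangle}\,\|\delta\|_{\mathfrak P}$. The inequality follows because $t_1^2+2t_2^2-2\sqrt\theta\,t_1t_2$ is positive definite. ∎

**(Proof of (a))** By Fact 1, the graph of $\partial\psi$ is a union of $N$ convex polyhedra. The pairs $(u_k,s_k)$ converge to $(\bar u,\bar s)$, where $\bar s=M\bar x-\nabla\varphi(\bar u)$. For large $k$, every piece containing $(u_k,s_k)$ therefore contains $(\bar u,\bar s)$.

*Estimates on one piece.* Let $\mathcal G$ be such a piece, and put $V:=\operatorname{span}(\mathcal G-(\bar u,\bar s))$. For $(u,s),(u',s')\in\mathcal G$, integration of the subgradient along the segment gives
$$\psi(u')-\psi(u)=\tfrac12\langle s+s',u'-u\rangle.$$
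Summing this around triangles with vertex $(\bar u,\bar s)$ shows that the form $((\eta,\zeta),(\eta',\zeta'))\mapsto\langle\eta,\zeta'\rangle$ is symmetric on $V$. It is positive semidefinite by monotonicity, since every element of $V$ is a multiple of an element of $\mathcal G-\mathcal G$.

The map $\nabla\varphi$ is linear and self-adjoint. Let $\Pi$ be the orthogonal projection onto
$$U:=\operatorname{ran}M+\operatorname{ran}\nabla\varphi+\{\zeta':(\eta',\zeta')\in V\}.$$
Test $\eta$ against fixed bases of these three subspaces, and use Cauchy–Schwarz for the form on $V$. This gives
$$\|\Pi\eta\|\le C\big(\|M^*\eta\|+\|\nabla\varphi(\eta)\|+\langle\eta,\zeta\rangle^{1/2}\big)\qquad((\eta,\zeta)\in V).\tag{C.3}$$
If $(u_j,s_j)\in\mathcal G$, then (C.1) gives
$$D\delta_j^u=M(2x_j-x_{j-1}-\bar x)-\nabla\varphi(u_{j-1}-\bar u)-(s_j-\bar s)\in U.$$
Thus $\langle D\delta_j^u,\delta_j^u\rangle=\langle D\delta_j^u,\Pi\delta_j^u\rangle$, and so
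$$\|\delta_j^u\|\le C\|\Pi\delta_j^u\|.\tag{C.4}$$
One constant serves for all of the finitely many pieces.

*Returns to a piece.* Define $\omega_t\ge0$ by
$$\omega_t^2:=\sum_{m=1}^N\big(\|h_{t+m-1}-h_{t-1}\|_{\mathfrak P}^2-\|h_{t+m}-h_t\|_{\mathfrak P}^2\big).$$
Telescoping gives $\sum_{t\ge k}\omega_t^2\le N^3r_k^2$. By (C.2) and Fact 3(b), for $1\le m\le N$,
$$\|\delta_{t+1}-\delta_t\|+\|Fh_t-Fh_{t-1}\|\le C\omega_t,\qquad\langle s_{t+m}-s_t,u_{t+m}-u_t\rangle\le\omega_t^2.$$
The first equation in (C.1) then gives $\|M^*(u_{t+1}-u_t)\|\le C\omega_t$.

For large $k$, there are indices $k\le i<j\le k+N$ with $(u_i,s_i)$ and $(u_j,s_j)$ in the same piece. Put $\Omega_k:=\sum_{t=k}^{k+N}\omega_t$. Applying (C.3) to $(u_j-u_i,s_j-s_i)$ yields $\|\Pi(u_j-u_i)\|\le C\Omega_k$. In addition,
$$\|u_j-u_i-(j-i)\delta_j^u\|+\|\delta_k-\delta_j\|\le C\Omega_k.$$
With (C.4), these bounds give $\|\delta_k^u\|\le C\Omega_k$. Squaring and summing proves (a).

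**(Proof of (b))** Apply (C.2) to the orbit and its shift by one. Strong convexity gives $\|\delta_j^x\|^2\le C(r_j^2-r_{j+1}^2)$. Sum over $j\ge k$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Preliminary lemmas

Put $Q_{k,l}:=\sum_{j=k}^lr_j^2$.

**Lemma D.1.** Let $(\xi_k)$ be bounded in an $n$-dimensional Euclidean space, and let $(r_k)$ be nonnegative and nonincreasing. Suppose that, for all $l>k\ge k_0$,
$$Q_{k,l}\le C_0r_k(\|\xi_l-\xi_k\|+r_k),\qquad\|\xi_{k+1}-\xi_l\|^2\le\|\xi_k-\xi_l\|^2+C_0r_k^2.\tag{D.1}$$
Then $\sum_{j\ge k}r_j\le C(r_k+\operatorname{diam}\{\xi_j:j\ge k\})$ for all $k\ge k_0$.

*Proof.* Let $W_k$ be the mean of $\sup_{j\ge k}\langle\omega,\xi_j\rangle$ over unit vectors $\omega$. It is nonincreasing, and $0\le W_k\le\operatorname{diam}\{\xi_j:j\ge k\}$. Set $\Lambda:=\max\{1,2C_0^2\}$, and fix an integer $m\ge4C_0(\Lambda+1)$.

Suppose that $r_{k+m}>r_k/2$. For $j\ge k+m$ we have $Q_{k,j}\ge mr_k^2/4$, so (D.1) gives $\|\xi_j-\xi_k\|\ge\Lambda r_k$. For $l\ge j\ge k+m$, summing the second inequality in (D.1) gives
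$$\|\xi_j-\xi_l\|^2-\|\xi_k-\xi_l\|^2\le C_0Q_{k,j}\le2C_0^2r_k\|\xi_j-\xi_k\|\le\|\xi_j-\xi_k\|^2.$$
Hence the unit vectors $e_j:=(\xi_k-\xi_j)/\|\xi_k-\xi_j\|$, for $j\ge k+m$, have pairwise nonnegative inner products.

By Carathéodory's theorem, every point of their closed convex hull has norm at least $c_n:=(n+1)^{-1/2}$. The direction $e$ of its point of least norm therefore satisfies $\langle e,e_j\rangle\ge c_n$. For unit vectors $\omega$ with $\|\omega-e\|\le c_n/2$, we get
$$\langle\omega,\xi_k\rangle\ge\sup_{j\ge k+m}\langle\omega,\xi_j\rangle+c_nr_k/2.$$
So $W_k-W_{k+m}\ge cr_k$.

Together with the case $r_{k+m}\le r_k/2$, this proves
$$r_k\le2(r_k-r_{k+m})+C(W_k-W_{k+m})\qquad(k\ge k_0).$$
Summation gives the claim. ∎

**Lemma D.2.** Under (S2), (D.1) holds with $\xi_k=x_k$. Under (S3), it holds with $\xi_k=u_k$ and the inner product $\langle D\cdot,\cdot\rangle$.

*Proof.* Define
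$$\mathcal L(x,u):=\mathfrak d(x)+\langle Mx,u\rangle-\varphi(u)-\psi(u),$$
and put $\epsilon_k^x:=\frac\beta2\|\delta_k^x\|^2$ and $\epsilon_k^u:=\frac\beta2\|v_k-v_{k-1}\|^2$. Lemma C.1(a) gives $\epsilon_k^x+\epsilon_k^u\le\frac\theta2r_k^2$. By (C.1), convexity and the descent lemma, for all $x$ and all $u\in\operatorname{dom}\psi$,
$$\begin{aligned}\mathcal L(x_k,u_k)-\mathcal L(x,u_k)&\le\langle p_k^x,x-x_k\rangle+\epsilon_k^x,\\ \mathcal L(x_k,u)-\mathcal L(x_k,u_k)&\le\langle p_k^u,u-u_k\rangle+\epsilon_k^u.\end{aligned}\tag{D.2}$$
Under (S2), set $(\xi,\eta)=(x,u)$ and $\ell_k=\mathcal L(x_k,u_k)$. Under (S3), set $(\xi,\eta)=(u,x)$ and $\ell_k=-\mathcal L(x_k,u_k)$. Fix a large $k$ and $l\ge k$, and write $Q=Q_{k,l}$.

*Decrease of $\ell$.* Add the $\xi$-inequality of (D.2) at index $j+1$, tested at $\xi_j$, to the $\eta$-inequality at index $j$, tested at $\eta_{j+1}$. This gives
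$$\ell_{j+1}-\ell_j\le-r_{j+1}^2+\langle p_j^\eta+p_{j+1}^\eta,\delta_{j+1}^\eta\rangle+\epsilon_{j+1}^\xi+\epsilon_j^\eta.$$
Sum over $k\le j<l$. Cauchy–Schwarz, Proposition 1 and $r_k\le\sqrt Q$ yield
$$(1-\theta/2)Q\le\ell_k-\ell_l+Cr_k\sqrt Q.\tag{D.3}$$
Proposition 1 also gives
$$r_l\|\eta_l-\eta_k\|\le Cr_l\sqrt{l-k}\,r_k\le Cr_k\sqrt Q.\tag{D.4}$$

*Case (S2).* We have $\nabla_x\mathcal L(x_k,u_k)=-\sigma\delta_{k+1}^x$. Split $\ell_k-\ell_l$ at $\mathcal L(x_l,u_k)$. Convexity, (D.2) at index $l$, and (D.4) give
$$\ell_k-\ell_l\le\sigma\langle\delta_{k+1}^x,x_l-x_k\rangle+Cr_k\sqrt Q.$$
By (D.3) and Young's inequality,
$$cQ\le\sigma\langle x_{k+1}-x_k,x_l-x_k\rangle+Cr_k^2.\tag{D.5}$$

*Case (S3).* Put $\tilde x:=x_k+\delta_k^x$. Then
$$\begin{aligned}\mathcal L(x_l,u_l)-\mathcal L(\tilde x,u_l)&\le Cr_k\sqrt Q,\\ \mathcal L(\tilde x,u_l)-\mathcal L(\tilde x,u_k)&\le\langle D\delta_k^u,u_l-u_k\rangle+r_k^2,\\ \mathcal L(\tilde x,u_k)-\mathcal L(x_k,u_k)&\le Cr_k^2.\end{aligned}$$
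The first line uses (D.2) and (D.4). The second uses (D.2) and $p_k^u+M\delta_k^x=D\delta_k^u$. The third uses the descent lemma and $\nabla_x\mathcal L(x_k,u_k)=-\sigma\delta_{k+1}^x$. The left sides add up to $\ell_k-\ell_l$, so (D.3) and Young's inequality give
$$cQ\le\langle D(u_k-u_{k-1}),u_l-u_k\rangle+Cr_k^2.\tag{D.6}$$

The first inequality in (D.1) follows from (D.5) or (D.6) by Cauchy–Schwarz. For the second, drop $cQ$ and expand the square, using (D.5) at index $k$ or (D.6) at index $k+1$. ∎

### D.2 Proof of the theorem

**(Proof of (a)–(c) under (S1))** The gradient $\nabla f$ is definable on each ball. For $t>0$ and inputs in a ball, the outputs of $\operatorname{Prox}_{t\Psi}$ and their $\Psi$-values are bounded, by continuity of the proximity operator and the Moreau envelope. So $\operatorname{Prox}_{t\Psi}$ is determined there by a minimization over a bounded part of $\operatorname{epi}\Psi$, and it is definable. The same holds for $P_\Delta$ and for $\operatorname{Prox}_{\Psi^*}=\operatorname{Id}-\operatorname{Prox}_\Psi$. Hence $T$ is definable on each ball, and Theorem 1 applies in $\|\cdot\|_{\mathfrak P}$.

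**(Proof of (a)–(c) under (S2) or (S3))** Lemmas D.1 and D.2, together with (2.2), give $\sum_{j>k}r_j\le Cd_k$. A nonincreasing summable sequence is $o(1/k)$, so (a) and (b) follow. Moreover, $kr_{2k+1}\le Cd_k$. This implies (B.3) without the logarithm, and Step 4 of Appendix B gives (c) with $\nu=0$.

**(Proof of (d))** Put $\chi:=\varphi+\psi$ and $t_k:=s_k+\nabla\varphi(u_k)\in\partial\chi(u_k)$. By (C.1), $\|t_k-Mx_k\|\le Cr_k$. Since
$$\chi^*(\mu b_1,\mu b_2,\mu b_3)=\mu\big(\Psi+\tfrac12\|B\cdot\|^2\big)^*(b_1)+\mu\Psi(b_2)+\iota_\Delta(b_3),$$
the third component of $t_k/\mu$ lies in $\Delta$. This proves the first claim.

We have $u_k\in\partial\chi^*(t_k)$, $\bar u\in\partial\chi^*(M\bar x)$ and $\nabla\mathfrak d(\bar x)=-M^*\bar u$. Fact 3(a) and the subgradient inequalities give
$$\langle\bar u,t_k-Mx_k\rangle\le\mathfrak d(x_k)+\chi^*(t_k)-J(\bar x)\le-\sigma\langle\delta_{k+1}^x,x_k-\bar x\rangle+\langle u_k,t_k-Mx_k\rangle.$$
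Both ends are $O(r_k)$.

The first term of $\chi^*$ is Lipschitz near $b_1=B^*B\mathfrak L\bar x$, because $\Psi+\frac12\|B(\cdot-\mathfrak L\bar x)\|^2$ is coercive. The second is locally Lipschitz when $\Psi$ is finite-valued. Thus $\mathfrak d(x_k)+\chi^*(t_k)=J(x_k)+O(r_k)$, which proves the second claim. ∎

## Appendix E. Proof of Proposition 2

Throughout, take $B=0$, $\mathfrak C=0$, $\Delta=\mathfrak Z=\mathbb R$, $\mu=\beta=1$, $\tau=2$ and $u_0=0$.

**(Proof of (a))** Let all spaces be $\mathbb R$, with $A=1$, $\mathfrak L=0$, $\Psi=|\cdot|$ and $\sigma=1$. Then (2.4) holds, $u_k=0$, and $x_{k+1}=x_k-f'(x_k)$.

Given the sequence $(c_k)_{k\ge1}$, put $x_k:=\sum_{j>k}c_j$. Define $f'(x_k):=c_{k+1}$ and interpolate affinely. Let $f'$ vanish on $(-\infty,0]$ and be constant on $[x_0,\infty)$. The slopes $(c_{k+1}-c_{k+2})/c_{k+1}$ lie in $[0,1]$. Hence $f$ is convex with a $1$-Lipschitz derivative, and $r_k=c_k$.

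**(Proof of (b))** In the same setting, take $f'(x)=\operatorname{sign}(x)\min\{|x|,1\}^q/q$ and $x_0=1$. Then $d_k=x_k$ and $r_{k+1}=x_k^q/q$, so (2.3) holds. Finally, $x_{k+1}^{1-q}-x_k^{1-q}\to(q-1)/q$, which gives the asymptotics.

**(Proof of (c))** Take $f=0$, $\mathfrak Lx=(x,0)$, $\sigma=2$ and $x_0=0$. Let $\mathcal F$ be the set of finite coercive convex functions on $\mathbb R^2$, with locally uniform convergence. It is open in the completely metrizable space of finite convex functions, so it is a Baire space. Every $\Psi\in\mathcal F$ satisfies Assumption 1.

Each iterate depends continuously on $\Psi$. Hence
$$\mathcal O_n:=\Big\{\Psi\in\mathcal F:\sum_{j>k}r_j^2>\epsilon_k\text{ for some }k\ge n\Big\}$$
is open. It suffices to prove that each $\mathcal O_n$ is dense.

The pair $g_k=(x_k,w_k)$ evolves independently of $(v_k,z_k)$. Its update is nonexpansive for the norm $|(x,w)|^2:=2x^2-2x[w]_1+\|w\|^2$. Thus $\tilde r_k:=|g_k-g_{k-1}|$ is nonincreasing, and $\tilde r_k\le r_k$. For a fixed point $g^c=(x^c,w^c)$ of this update, (C.2) gives
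$$|g_{k-1}-g^c|^2-|g_k-g^c|^2=\tilde r_k^2+2\langle e_k-\mathfrak Lx^c,w_k-w^c\rangle.\tag{E.1}$$
Here $(e_k,w_k)$ is the unique point of the graph of $\partial\Psi$ with $e_k+w_k=w_{k-1}+\mathfrak L(2x_k-x_{k-1})$.

*First perturbation.* Given $\Psi\in\mathcal F$, let $x^0$ minimize $\Psi\circ\mathfrak L$, and choose $(0,\eta^0)\in\partial\Psi(x^0,0)$. For small $\varrho>0$, the function
$$\Psi_0(t_1,t_2):=\min_{|t|\le\varrho}\Psi(t_1-t,t_2)+\varrho|t_2|$$
is close to $\Psi$. It satisfies $(0,\eta)\in\partial\Psi_0(x,0)$ on the square $|x-x^0|,|\eta-\eta^0|\le\varrho$.

Let $\bar g$ be the limit of the orbit for $\Psi_0$. Choose $(x^c,\eta^c)$ in the interior of this square so that $g^c:=(x^c,(0,\eta^c))\ne\bar g$.

*Second perturbation.* For $\omega>0$, put
$$\Psi_\omega(t_1,t_2):=\Psi_0\big(t_1,t_2-\omega(t_1-x^c)\big)+\eta^c\omega(t_1-x^c).$$
Then $\Psi_\omega\to\Psi_0$ as $\omega\downarrow0$. For some $\varrho'>0$ independent of $\omega$,
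$$(-\omega b,\ \eta^c+b)\in\partial\Psi_\omega(x^c+a,\ \omega a)\qquad(|a|,|b|\le\varrho').\tag{E.2}$$
The sums of these points and subgradients cover the disc of radius $\varrho'$ around $(x^c,\eta^c)$.

Hence there is $R\in(0,|\bar g-g^c|)$, independent of $\omega$, such that $|g_{k-1}-g^c|\le R$ forces $(e_k,w_k)$ to have the form (E.2). The inner product in (E.1) then vanishes.

A fixed point in this ball has $\omega a=\omega b=0$, so it equals $g^c$. Since the fixed point set is convex, $g^c$ is the only fixed point. The orbit for $\Psi_\omega$ therefore converges to $g^c$.

*Conclusion.* For $\Psi_0$, choose $k_1\ge n$ with
$$|g_{k_1}-g^c|>R,\qquad\tilde r_{k_1}<R/2,\qquad\epsilon_k<R^2/4\ \text{ for all }k\ge k_1.$$
These inequalities persist for $\Psi_\omega$ when $\omega$ is small. Let $k>k_1$ be the first index with $|g_k-g^c|\le R$. Then $|g_k-g^c|>R/2$, and (E.1) gives
$$\sum_{j>k}r_j^2\ge\sum_{j>k}\tilde r_j^2=|g_k-g^c|^2>\epsilon_k.$$
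Thus $\Psi_\omega\in\mathcal O_n$, which proves density. ∎
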